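# Hemicontinuous Karamardian-Pseudomonotone Operators on Separable Reflexive Spaces Are Brezis-Pseudomonotone up to a Positive Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two different classes of operators are called pseudomonotone: that of Karamardian, used in optimization and economics, and that of Brezis, used for partial differential equations. We prove that every hemicontinuous operator of the first class, defined on a whole separable reflexive Banach space, becomes a bounded operator of the second class after multiplication by a positive function. The proof goes through a converse of Mosco's stability theorem which assumes neither monotonicity nor continuity: an operator on such a space admits this rescaling if and only if weak limits of solutions of its variational inequalities remain solutions under Mosco convergence of the constraint sets. Versions for maps with convex weakly compact values hold on closed convex domains, for constraint sets meeting the interior of the domain. Among these maps, a quasimonotone upper sign-continuous one is covered exactly when its solution set on the domain is weakly sequentially closed. As an application, we obtain equilibria in these spaces for games with semistrictly quasiconvex costs and a closed convex shared constraint, under semicontinuity and coercivity assumptions.

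*Keywords:* Quasi-variational inequality, Pseudomonotone maps, Quasimonotone maps, Mosco convergence, Nash equilibrium

*2020 MSC:* 47H05, 47J20, 49J40, 91A10

## 1. Introduction

The existence theory of variational inequalities has been extended beyond monotone maps in two directions. Let $X$ be a Banach space, $D\subseteq X$ and $T:D\rightrightarrows X^*$. For a convex set $C\subseteq D$, the solution set of the Stampacchia problem is
$$S(T,C)=\{x\in C:\ \exists\,x^*\in T(x)\text{ with }\langle x^*,y-x\rangle\ge0,\ \forall y\in C\}.$$
For a constraint map $K:D\rightrightarrows D$, the quasi-variational inequality $QVI(T,K)$ asks for a point $x\in S(T,K(x))$.

The first direction, due to Karamardian [14], retains only the signs in the monotonicity inequality. It leads to pseudomonotone and quasimonotone maps and to the existence theorem of Aussel and Hadjisavvas [4]. Aussel and Sultana [5] obtained counterparts for quasi-variational inequalities with unbounded constraint sets. They work in $\mathbb R^n$, and their general theorems use constraint sets with interior points and, in the quasimonotone case, dual lower semicontinuity of $T$. These assumptions make the solution map closed [2]; see [10, 19] for later finite dimensional results. This theory has a further difficulty with games, because a product of quasimonotone maps need not be quasimonotone [1].

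The second direction, due to Brezis [6], retains the behaviour of monotone maps along weakly convergent sequences. The resulting maps, also called pseudomonotone, are well suited to products and to infinite dimension. When they are bounded, the stability theorem of Mosco [16] holds for them and yields solutions of quasi-variational inequalities [13, Proposition 2.7 and Theorem 4.4]. The two notions are distinct, as stressed in [13]; see also [11].

The purpose of this paper is to show that, in separable reflexive spaces, the first theory reduces to the second one. The sets $S(T,C)$ do not change when $T$ is multiplied by a positive function $\varphi$. For a single-valued operator $T:X\to X^*$ on such a space, we prove the following.

- Some $\varphi T$ is bounded and Brezis-pseudomonotone if and only if the conclusion of Mosco's theorem on weak limits of solutions holds for $T$ (Theorem 1).
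- Such a $\varphi$ exists whenever $T$ is hemicontinuous and Karamardian-pseudomonotone. If $T$ is hemicontinuous and quasimonotone, it exists exactly when $T^{-1}(0)$ is weakly sequentially closed (Theorem 2).

The set-valued versions cover all the maps of [5, Theorems 1 and 3]. Under a continuity assumption in the rivals' variables, the rescaling can also be done player by player. This gives access to infinite dimensional games with shared constraints, in which the players' constraint maps fail to be Mosco continuous.

The closest earlier result is due to Hadjisavvas [12]. He studied pseudomonotone maps up to positive multiples, and proved that an upper sign-continuous one with compact convex values on an open convex subset of $\mathbb R^n$ is equivalent to an upper semicontinuous one. In Banach spaces, Castellani and Giuli [9] constructed norm-to-weak\* upper semicontinuous bases for the adjusted normal cones of quasiconvex functions. Both results concern norm convergent sequences. Along weakly convergent sequences a different normalization is needed. The category argument that we use is modelled on the proof of local boundedness of monotone maps [17].

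Section 2 fixes the terminology. Subsection 3.1 contains the normalization, Subsection 3.2 the two equivalence theorems, and Subsection 3.3 the case of product maps. Generalized Nash equilibrium problems (GNEP) are treated in Section 4.

## 2. Preliminaries

Except in Remark 2 c), **all spaces are real separable reflexive Banach spaces**. Bounded sets are therefore weakly metrizable and relatively weakly compact. We write $\rightharpoonup$ for weak convergence, and $B(x,r)$, $\bar B(x,r)$ for open and closed balls. The letter $D$ always denotes a closed convex set with nonempty interior; the case $D=X$ is allowed.

A map $T:D\rightrightarrows X^*$ is called

- *pseudomonotone* (in the sense of Karamardian) if, for all $(x,x^*)$ and $(v,v^*)$ in its graph,
$$\langle v^*,x-v\rangle>0\ \Rightarrow\ \langle x^*,x-v\rangle>0;$$
- *quasimonotone* if the same premise implies $\langle x^*,x-v\rangle\ge0$;
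- *upper sign-continuous* [12] if, for all $x,y\in D$,
$$\Big(\inf_{v^*\in T(v)}\langle v^*,y-x\rangle\ge0,\ \forall v\in\,]x,y[\Big)\ \Rightarrow\ \sup_{x^*\in T(x)}\langle x^*,y-x\rangle\ge0;$$
- *locally upper sign-continuous* [2] if each $x\in D$ has a convex neighbourhood in $D$ on which there is an upper sign-continuous map $\Phi_x$ with nonempty convex weakly compact values $\Phi_x(v)\subseteq T(v)\setminus\{0\}$.

A single-valued map that is hemicontinuous, that is, weakly continuous on segments, is upper sign-continuous. The set of star solutions is $S^*(T,C)=S(T\setminus\{0\},C)$.

**Definition 1.** Let $\Omega\subseteq X$ be closed and convex. A map $A:\Omega\rightrightarrows X^*$ is a *Brezis map* if it has nonempty closed convex values, is bounded on bounded sets, and satisfies
$$x_n\rightharpoonup x,\quad a_n\in A(x_n),\quad a_n\rightharpoonup a,\quad \langle a_n,x_n-x\rangle\to c\le0\quad\Longrightarrow\quad c=0,\ \ a\in A(x).\tag{B}$$

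These are the bounded pseudomonotone maps in the sense of Brezis [6] and Browder–Hess [7]. Indeed, by passing to subsequences, (B) gives the usual formulation: if $x_n\rightharpoonup x$, $a_n\in A(x_n)$ and $\limsup\langle a_n,x_n-x\rangle\le0$, then for each $y\in X$ some $a\in A(x)$ satisfies $\langle a,x-y\rangle\le\liminf\langle a_n,x_n-y\rangle$. The converse follows by taking $y=x$ and then using separation.

Closed convex sets $C_n$ *Mosco converge* to $C$ if each point of $C$ is the norm limit of a sequence $y_n\in C_n$, and $C$ contains all weak subsequential limits of sequences $y_n\in C_n$. A map $K$ with nonempty closed convex values is *Mosco continuous* if $x_n\rightharpoonup x$ implies that $K(x_n)$ Mosco converges to $K(x)$. In $\mathbb R^n$ this means that $K$ is closed and lower semicontinuous.

**Definition 2.** A closed convex set $C\subseteq D$ is *admissible* if it meets $\operatorname{int}D$. Two maps $T,A:D\rightrightarrows X^*$ are *equivalent* if $S(T,C)=S(A,C)$ for every admissible $C$. The map $T$ is *stable* if, whenever admissible sets $C_n$ Mosco converge to an admissible set $C$,
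$$x_n\in S(T,C_n),\quad x_n\rightharpoonup x\quad\Longrightarrow\quad x\in S(T,C).$$

An admissible set need not have interior points. If $D=X$, every nonempty closed convex set is admissible.

## 3. Main Results

### 3.1. Normalization of Normal Cones

In view of the application to games, we include a parameter. Let $W$ be a closed convex subset of a product $X\times Y$, with points $\omega=(x,p)$. A *field* on $W$ assigns to each $\omega$ an open convex set $U(\omega)\subseteq X$ which is either empty or has $x$ on its boundary. It should be thought of as the set of points that improve on $x$. We put
$$Z=\{\omega:U(\omega)=\emptyset\},\qquad N(\omega)=\{x^*:\langle x^*,u-x\rangle\le0,\ \forall u\in U(\omega)\}\quad(\omega\notin Z).$$
By the Hahn–Banach theorem, $N(\omega)\neq\{0\}$. Since $U(\omega)$ is open, the nonzero elements of $N(\omega)$ are strictly negative on $U(\omega)-x$.

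We say that the field satisfies condition (L) if $Z$ is weakly sequentially closed and, whenever $\omega_n=(x_n,p_n)\rightharpoonup\omega=(x,p)$ in $W\setminus Z$,
$$x_n^*\in N(\omega_n),\ \ \|x_n^*\|=1,\ \ x_n^*\rightharpoonup x^*,\ \ \langle x_n^*,x_n-x\rangle\to c\le0\quad\Longrightarrow\quad c=0,\ \ x^*\in N(\omega)\setminus\{0\}.\tag{L}$$
For sequences as on the left-hand side, we shall use the affine functions
$$g_n(v)=\langle x_n^*,x_n-v\rangle\ \longrightarrow\ g(v)=c+\langle x^*,x-v\rangle.\tag{1}$$

The idea is to normalize the whole affine function $g_n$, and to do so in a way that is continuous for pointwise convergence. Fix a dense sequence $(h_k)_{k\ge1}$ in the unit ball of $X$ and set
$$m(x,x^*)=|\langle x^*,x\rangle|+\sum_{k\ge1}2^{-k}|\langle x^*,h_k\rangle|.\tag{2}$$
For $x^*\ne0$ we have $0<m(x,x^*)\le(1+\|x\|)\|x^*\|$.

**Proposition 1.** *If a field satisfies (L), there is a map $A:W\rightrightarrows X^*$, with nonempty closed convex values and bounded on bounded sets, such that:*

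*(i) $A=\{0\}$ on $Z$, while for $\omega\notin Z$ one has $0\notin A(\omega)$ and $\mathbb R_+A(\omega)=N(\omega)$;*

*(ii) $A(\omega)$ is a singleton whenever $N(\omega)$ is a ray;*

*(iii) if $\omega_n\rightharpoonup\omega$, $a_n\in A(\omega_n)$, $a_n\rightharpoonup a$ and $\langle a_n,x_n-x\rangle\to c\le0$, then $c=0$ and $a\in A(\omega)$.*

*Proof.* For $\omega\notin Z$ define
$$\Sigma(\omega)=\{b\in N(\omega):m(x,b)=1\},\qquad A_0(\omega)=\operatorname{cl}\operatorname{conv}\Sigma(\omega).$$

*Step 1: the sets $\Sigma(\omega)$.* Let $\omega_n\rightharpoonup\omega$ in $W\setminus Z$ and $b_n\in\Sigma(\omega_n)$. Then $(b_n)$ is bounded. Otherwise, along a subsequence, $x_n^*=b_n/\|b_n\|$ satisfies $m(x_n,x_n^*)\to0$. This gives $x_n^*\rightharpoonup0$ and $\langle x_n^*,x_n-x\rangle\to0$, contrary to (L). The norms are also bounded away from zero, since $\|b_n\|\ge(1+\|x_n\|)^{-1}$.

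Suppose moreover that $b_n\rightharpoonup b$ and $\langle b_n,x_n-x\rangle\to\gamma$. Apply (L) to $b_n/\|b_n\|$ along a subsequence on which the norms converge. It shows that $\gamma\ge0$, and that $b\in N(\omega)$ if $\gamma=0$. In the latter case $\langle b_n,x_n\rangle\to\langle b,x\rangle$, so that $m(x,b)=\lim m(x_n,b_n)=1$. Thus
$$\gamma\ge0,\qquad\text{and}\qquad\gamma=0\ \Rightarrow\ b\in\Sigma(\omega).\tag{3}$$
In particular each $\Sigma(\omega)$ is weakly compact, and $A_0$ is bounded on weakly compact subsets of $W\setminus Z$.

*Step 2: the convex hulls.* If $B(w,r)\subseteq U(\omega)$, then $\langle b,x-w\rangle\ge r\|b\|\ge r/(1+\|x\|)$ for all $b\in\Sigma(\omega)$. Hence $0\notin A_0(\omega)$, and $A_0$ satisfies (i) and (ii) outside $Z$.

We check (iii) for $A_0$ and a sequence $\omega_n\rightharpoonup\omega$ in $W\setminus Z$. By Step 1, the weakly compact sets
$$\Gamma_n=\{(b,\langle b,x_n-x\rangle):b\in\Sigma(\omega_n)\}$$
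lie in one bounded subset of $X^*\times\mathbb R$. The set $\Gamma$ of weak subsequential limits of sequences chosen from the $\Gamma_n$ is weakly compact, and its elements $(b,\gamma)$ satisfy (3).

Fix $h\in X$ and $k\ge1$. Since $a_n\in A_0(\omega_n)$, the number $\langle a_n,h+k(x_n-x)\rangle$ is at least the minimum of $\langle b,h\rangle+k\gamma$ over $\Gamma_n$. In the limit we obtain $(b_k,\gamma_k)\in\Gamma$ with
$$\langle b_k,h\rangle+k\gamma_k\le\langle a,h\rangle+kc.$$
For $h=0$ this gives $c\ge0$, so $c=0$. For general $h$, letting $k\to\infty$ gives $\gamma_k\to0$ and a cluster point $(b,0)\in\Gamma$ with $\langle b,h\rangle\le\langle a,h\rangle$. By (3), $b\in\Sigma(\omega)$. As $h$ is arbitrary, separation yields $a\in A_0(\omega)$.

If $Z=\emptyset$, the proof is complete with $A=A_0$.

*Step 3: damping near $Z$.* The sets $W_j=W\cap\bar B(0,j)$, $j\ge1$, are compact and metrizable in the weak topology. We first construct $\delta:W\to[0,1]$, weakly continuous on each $W_j$, whose zero set is $Z$. Put $W_0=\emptyset$ and suppose that $\delta$ is defined on $W_j$. Extend it by zero to the closed set $F=W_j\cup(Z\cap W_{j+1})$, and then to a nonnegative continuous function on $W_{j+1}$ by Tietze's theorem. Add the distance to $F$ for a compatible metric, and truncate at $1$. If $F$ is empty, take $\delta=1$ on $W_{j+1}$.

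By Step 1, there are finite bounds $M_j$ for the norms of the elements of $A_0(\omega)$ on the sets $\{\omega\in W_j:\delta(\omega)\ge1/(j+1)\}$. Choose a continuous nondecreasing function $\psi:[0,1]\to[0,1]$, vanishing exactly at $0$, with $\psi(1/j)M_j\le1/j$ for all $j$. Set
$$A(\omega)=\psi(\delta(\omega))\,A_0(\omega)\quad(\omega\notin Z),\qquad A(\omega)=\{0\}\quad(\omega\in Z).$$

Let $R\ge1$ be an integer, $\omega\in W_R$ and $a\in A(\omega)$. If $\delta(\omega)\ge1/R$, then $\|a\|\le M_R$. If $1/(j+1)\le\delta(\omega)\le1/j$ with $j\ge R$, then $\|a\|\le1/j$. So $A$ is bounded on bounded sets. Moreover, $\omega_n\rightharpoonup\omega\in Z$ forces $a_n\to0$ in norm, which proves (iii) at points of $Z$. At the other points, (iii) follows from Step 2, because $\psi(\delta(\omega_n))\to\psi(\delta(\omega))>0$. $\square$

The delicate part of (L) is the assertion $x^*\neq0$, since unit functionals may converge weakly to zero. The next result derives it from a pointwise condition.

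**Proposition 2.** *Assume that, whenever $\omega_n\rightharpoonup\omega=(x,p)$ in $W$ and $u\in U(\omega)$, there are arbitrarily small $t>0$ such that*
$$x+t(u-x)\in\operatorname{cl}U(\omega_n)\quad\text{for all large }n.\tag{4}$$
*Then the field satisfies (L).*

*Proof.* If $\omega\notin Z$, then (4) gives $\omega_n\notin Z$ for large $n$. So $Z$ is weakly sequentially closed.

Consider sequences as in (L). The set $Q=\{v:g_n(v)\ge0\text{ for all large }n\}$ is convex, and $g\ge0$ on $Q$. Let $u\in U(\omega)$. By (4) and convexity, $Q$ contains $x+t(u-x)$ for all small $t>0$. Thus $c+t\langle x^*,x-u\rangle\ge0$ for these $t$. It follows that $c=0$ and $x^*\in N(\omega)$.

The nonempty open set $U(\omega)$ is covered by the countably many closed sets
$$F_{j,k}=\{u\in X:\ g_n(x+(u-x)/j)\ge0\ \text{ for all }n\ge k\}.$$
By Baire's theorem one of them has an interior point. Hence all $g_n$ with $n\ge k$ are nonnegative on one ball $B(w,r)$. As $\|x_n^*\|=1$, this gives $g_n(w)\ge r$, and so $\langle x^*,x-w\rangle\ge r$. Therefore $x^*\ne0$. $\square$

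**Remark 1.** Let $W\subseteq X_1\times\dots\times X_N$. Suppose that, for each $\nu$, Proposition 1 provides $A_\nu:W\rightrightarrows X_\nu^*$, with the coordinates other than the $\nu$-th as parameter. Then $A_1\times\dots\times A_N$ is a Brezis map on $W$. Indeed, in (B) we may assume that each $\langle a_n^\nu,x_n^\nu-x^\nu\rangle$ has a limit $c_\nu$. By (iii), no $c_\nu$ is negative. Since $\sum c_\nu\le0$, they all vanish, and (iii) gives $a^\nu\in A_\nu(x)$.

### 3.2. General Equivalence Results

Our first theorem is a converse of Mosco's stability theorem. No monotonicity or continuity is assumed.

**Theorem 1.** *Let $T:D\rightrightarrows X^*$ have nonempty convex weakly compact values. The following statements are equivalent:*

*(i) $T$ is stable;*

*(ii) $T$ is equivalent to a Brezis map $A:D\rightrightarrows X^*$.*

*If they hold, $D=X$ and $T$ is single-valued, one can take $A=\varphi T$ with $\varphi:X\to\,]0,\infty[$.*

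For the proof we attach to $T$ the field, without parameter,
$$U(x)=\Big\{u\in\operatorname{int}D:\ \max_{x^*\in T(x)}\langle x^*,u-x\rangle<0\Big\}.\tag{5}$$
This set is open and convex. It does not contain $x$, and it contains $]x,u]$ whenever it contains $u$.

**Lemma 1.** *The field (5) has the following properties.*

*(a) For $C$ admissible and $x\in C$, one has $x\in S(T,C)$ if and only if $C\cap U(x)=\emptyset$. In particular $Z=S(T,D)$.*

*(b) Every map $A$ satisfying (i) of Proposition 1 is equivalent to $T$.*

*(c) If $x\notin Z$, then $\operatorname{cl}U(x)=\{y\in D:\langle x^*,y-x\rangle\le0,\ \forall x^*\in T(x)\}$. If moreover $x\in\operatorname{int}D$, then $N(x)=\mathbb R_+T(x)$.*

*Proof.* (a) If $x\notin S(T,C)$, the minimax theorem provides $y\in C$ with $\max_{x^*\in T(x)}\langle x^*,y-x\rangle<0$. Moving $y$ slightly towards a point of $C\cap\operatorname{int}D$ gives a point of $C\cap U(x)$. The converse is clear.

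(b) Let $C$ be admissible and $x\in C$. If $x\in Z$, it solves both problems. Otherwise $x\in C\cap\operatorname{cl}U(x)$. By separation, $C\cap U(x)=\emptyset$ holds exactly when some nonzero element of $N(x)$ is nonnegative on $C-x$, that is, when $x\in S(A,C)$.

(c) The set on the right is closed and contains $U(x)$. If $y$ belongs to it and $u\in U(x)$, then $]y,u]\subseteq U(x)$. This proves the equality. For $x\in\operatorname{int}D$, it shows that $N(x)$ is the bipolar cone of $T(x)$. This cone is $\mathbb R_+T(x)$, because $T(x)$ is convex, weakly compact and does not contain $0$. $\square$

*Proof of Theorem 1.* The implication (ii)⇒(i) is the classical one (compare [13, Proposition 2.7]). Let $x_n\in S(A,C_n)$, with associated functionals $a_n\in A(x_n)$, and let $x_n\rightharpoonup x$. Then $x\in C$, so there are $x_n'\in C_n$ with $x_n'\to x$. We have
$$\langle a_n,x_n-x\rangle\le\langle a_n,x_n'-x\rangle\to0.$$
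Along a subsequence, (B) gives $a_n\rightharpoonup a\in A(x)$ and $\langle a_n,x_n-x\rangle\to0$. For $y\in C$, take $y_n\in C_n$ with $y_n\to y$. Then $\langle a,y-x\rangle=\lim\langle a_n,y_n-x_n\rangle\ge0$.

Now assume (i). We show that the field (5) satisfies (L). Stability with $C_n=D$ shows that $Z$ is weakly sequentially closed. Consider sequences as in (L) and the functions (1). We claim that $g>0$ on $U(x)$.

Suppose that $g(u)\le0$ for some $u\in U(x)$, and put
$$H_n=\{y\in\operatorname{int}D:g_n(y)\le0\}.$$
Since $g(x)=c\le0$, each $y\in\,]x,u]$ satisfies $g(y)\le0$. Its distance to the half-space $\{g_n\le0\}$ is $\max\{g_n(y),0\}$, which tends to $0$. As $y\in\operatorname{int}D$, we get $\operatorname{dist}(y,H_n)\to0$. Letting $y$ approach $x$ shows that $\operatorname{dist}(x,H_n)\to0$ as well.

For large $n$, choose $x_n',u_n\in H_n$ with $x_n'\to x$ and $u_n\to u$. The triangles
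$$C_n=\operatorname{conv}\{x_n,x_n',u_n\}$$
are admissible and Mosco converge to the admissible segment $[x,u]$. We have $g_n\le0$ on $C_n$ and $g_n>0$ on $U(x_n)$. Hence $x_n\in S(T,C_n)$ by Lemma 1 (a). Stability gives $x\in S(T,[x,u])$, which contradicts $u\in U(x)$. The claim follows.

Since $x\in\operatorname{cl}U(x)$, the claim gives $c=g(x)\ge0$. So $c=0$ and $x^*\in N(x)\setminus\{0\}$, which is (L). Proposition 1 and Lemma 1 (b) now yield (ii).

Finally, let $D=X$ and let $T$ be single-valued. Then $Z=T^{-1}(0)$, and outside $Z$ the cone $N(x)$ is the ray through $T(x)$. So $A(x)$ is a single positive multiple of $T(x)$. On $Z$ we put $\varphi=1$. $\square$

The next theorem links the two notions of pseudomonotonicity.

**Theorem 2.** *Let $T:D\rightrightarrows X^*$ be quasimonotone.*

*(a) Suppose that $T$ is upper sign-continuous with nonempty convex weakly compact values. Then $T$ is equivalent to a Brezis map if and only if $S(T,D)$ is weakly sequentially closed. This condition holds whenever $T$ is pseudomonotone, and whenever no value of $T$ contains $0$.*

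*(b) Suppose that $T$ is locally upper sign-continuous. Then there is a Brezis map $A$ such that $S(A,C)=S^*(T,C)$ for all admissible $C$. If $T$ is pseudomonotone, $A$ is equivalent to $T$.*

*Proof.* The necessity in (a) follows from Theorem 1. Put $T_0=T$ in case (a) and $T_0(x)=\Phi_x(x)$ in case (b). Let $U$ be the field (5) of $T_0$. We make two observations.

First, let $u\in U(x)$. Apply the upper sign-continuity of $T$, or of $\Phi_x$, on short initial parts of $[x,u]$. This gives arbitrarily small $t>0$ for which the point $v=x+t(u-x)\in\operatorname{int}D$ satisfies
$$\langle v^*,x-v\rangle>0\quad\text{for some }v^*\in T(v).\tag{6}$$

Second, let $v\in\operatorname{int}D$, $v^*\in T(v)$ and $z\in D$. By quasimonotonicity and Lemma 1 (c),
$$\langle v^*,z-v\rangle>0\ \text{ and }\ z\notin Z\quad\Longrightarrow\quad v\in\operatorname{cl}U(z).\tag{7}$$
In two cases the assumption $z\notin Z$ in (7) follows from the first one. If $T$ is pseudomonotone, then $v\in U(z)$. If $0\notin T_0(z)$ and $z\in Z$, then some nonzero $z^*\in T_0(z)$ is nonnegative on $D-z$. It is strictly positive at the interior point $v-z$, contrary to quasimonotonicity.

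Now let $x_n\rightharpoonup x$ and $u\in U(x)$, and take $v,v^*$ as in (6). Then $\langle v^*,x_n-v\rangle>0$ for large $n$. Also $x_n\notin Z$ for large $n$, either because $Z$ is assumed weakly sequentially closed or because we are in one of the two cases above. So (7) gives (4). By Proposition 2, the field satisfies (L); in particular $Z$ is weakly sequentially closed. Proposition 1 and Lemma 1 (b) provide a Brezis map equivalent to $T_0$. This proves (a).

For (b), it remains to compare $T_0$ with $T$. Clearly $S(T_0,C)\subseteq S^*(T,C)\subseteq S(T,C)$. Let $C$ be admissible and $x\in C\setminus S(T_0,C)$, so that there is $u\in C\cap U(x)$. By (6) and quasimonotonicity, $T(x)\subseteq N(x)$. Hence every nonzero $x^*\in T(x)$ satisfies $\langle x^*,u-x\rangle<0$, and $x\notin S^*(T,C)$. If $T$ is pseudomonotone, (6) gives this strict inequality for every $x^*\in T(x)$, so $x\notin S(T,C)$. $\square$

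Combining the two theorems with Step 2 of Proposition 1, we obtain the statement of the title.

**Corollary 1.** *If $T:X\to X^*$ is hemicontinuous and pseudomonotone in the sense of Karamardian, there is $\varphi:X\to\,]0,\infty[$ such that $\varphi T$ is bounded on bounded sets and pseudomonotone in the sense of Brezis. If $T$ has no zero, quasimonotonicity suffices, and one can take $\varphi(x)=1/m(x,T(x))$ with $m$ given by (2).*

The following example shows that a factor is needed and that the norm does not provide it.

**Example 1.** In $\ell^2$, define a skew linear operator by $Je_1=0$, $Je_{2n}=e_{2n+1}$ and $Je_{2n+1}=-e_{2n}$ for $n\ge1$. The map
$$T(x)=\frac{e_1+Jx}{\|e_1+Jx\|}$$
is smooth and has norm one. It is pseudomonotone, being a positive multiple of a monotone map. However, $e_{2n}\rightharpoonup0$ and $\langle T(e_{2n}),e_{2n}\rangle=0$, while $T(e_{2n})\rightharpoonup e_1/\sqrt2\ne T(0)$. So (B) fails.

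**Remark 2.** a) The condition in Theorem 2 (a) is not automatic. On $\ell^2$, the continuous quasimonotone map $x\mapsto(\|x\|-1)^2e_1$ vanishes exactly on the unit sphere.

b) Admissibility cannot be dropped from Theorem 2, even for monotone maps. On $D=\{x\in\mathbb R^3:x_2\ge x_1^2\}$ consider the convex function
$$f(x)=x_3+\max\{2x_1^2/x_2-1,0\}^2,$$
with $f(x)=x_3$ on the axis $\mathbb Re_3$. Put $T=\nabla f$ off the axis and $T=e_3$ on it. Then $T$ is a selection of $\partial f$ and is continuous on segments. For $q_n=(1/n,1/n^2,-1)$, the solution on $[0,q_n]$ is $\frac58q_n$. Its limit is not a solution on $[0,-e_3]$. The proof of (ii)⇒(i) in Theorem 1 shows that this cannot happen for a Brezis map.

c) Separability cannot be dropped from the last assertion of Theorem 1. On $\ell^2(I)$ with $I$ uncountable, fix $e\neq0$ and put $T(0)=0$, $T(x)=e$ otherwise. This map is stable. For any $\varphi>0$, there is a sequence of distinct unit basis vectors on which $\varphi$ is bounded away from zero. Along it, $\varphi T$ is unbounded or violates (B).

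### 3.3. Quasi-Variational Inequalities with Product Maps

Let $X=\prod_{\nu=1}^NX_\nu$ and $D=\prod_\nu D_\nu$. We write $x=(x^\nu,x^{-\nu})$, with $x^{-\nu}\in D_{-\nu}=\prod_{\mu\ne\nu}D_\mu$. Although quasimonotonicity is lost under products, the components can be rescaled so that their product is a Brezis map.

**Theorem 3.** *For each $\nu$, let $T_\nu:D\rightrightarrows X_\nu^*$ have nonempty convex weakly compact values, and assume that:*

*(i) for each $p\in D_{-\nu}$, the map $T_\nu(\cdot,p)$ is upper sign-continuous, and it is either pseudomonotone, or quasimonotone with no value containing $0$;*

*(ii) if $v\in\operatorname{int}D_\nu$ and $p_n\rightharpoonup p$ in $D_{-\nu}$, there is a relatively norm compact sequence $v_n^*\in T_\nu(v,p_n)$ whose cluster points lie in $T_\nu(v,p)$.*

*Then there is a Brezis map $A=\prod_\nu A_\nu$ on $D$ such that $A_\nu(\cdot,p)$ is equivalent to $T_\nu(\cdot,p)$ for all $\nu$ and $p$.*

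In (ii) the player's own variable is frozen. For single-valued maps, the condition says that $T_\nu(v,\cdot)$ sends weakly convergent sequences to norm convergent ones.

*Proof.* Fix $\nu$ and omit it from the notation. Let $U(x,p)$ be the field (5) of $T(\cdot,p)$. Take $(x_n,p_n)\rightharpoonup(x,p)$ and $u\in U(x,p)$, and put $v_t=x+t(u-x)$.

For all small $t>0$, every $v^*\in T(v_t,p)$ satisfies $\langle v^*,x-v_t\rangle>0$. Otherwise $v_t\in S(T(\cdot,p),[v_t,u])$ along a sequence $t\to0$. The map $T(\cdot,p)$ is stable by Theorems 1 and 2, so this would give $x\in S(T(\cdot,p),[x,u])$, a contradiction.

Fix such a $t$ and take $v_n^*\in T(v_t,p_n)$ as in (ii). By norm compactness, $\langle v_n^*,x_n-v_t\rangle>0$ for large $n$. Apply (7) to $T(\cdot,p_n)$; by (i), the assumption $z\notin Z$ is automatic there. We get $v_t\in\operatorname{cl}U(x_n,p_n)$ for large $n$, which is (4). The conclusion follows from Propositions 1 and 2, Lemma 1 (b) and Remark 1. $\square$

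To state the resulting existence theorem, put $K^\nu[x]=\{u:(u,x^{-\nu})\in K(x)\}$. The constraint map $K$ need not be a product.

**Theorem 4.** *Let the maps $T_\nu$ be as in Theorem 3 and let $K:D\rightrightarrows D$ be Mosco continuous. Assume that, for some $\rho>0$:*

*(i) every value of $K$ meets $B(0,\rho)$;*

*(ii) if $x\in K(x)$ and $\|x\|=\rho$, there is $y\in K(x)\cap B(0,\rho)$ such that $\langle x^*,y^\nu-x^\nu\rangle\le0$ for all $\nu$ and all $x^*\in T_\nu(x)$.*

*Then there is $x\in K(x)$ such that $x^\nu\in S(T_\nu(\cdot,x^{-\nu}),K^\nu[x])$ for every $\nu$ for which $K^\nu[x]$ meets $\operatorname{int}D_\nu$. If $D=X$, this holds for all $\nu$.*

We need the following set-valued form of [13, Theorem 4.4], combined with the truncation argument of [5]. A proof is included for completeness.

**Lemma 2.** *Let $A$ be a Brezis map on a nonempty closed convex set $\Omega$, and let $K:\Omega\rightrightarrows\Omega$ be Mosco continuous with all values meeting $B(0,\rho)$. Suppose that for each $x\in K(x)$ with $\|x\|=\rho$ there is $y\in K(x)\cap B(0,\rho)$ such that $\langle a,y-x\rangle\le0$ for all $a\in A(x)$. Then $QVI(A,K)$ has a solution.*

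*Proof.* Give $E=\Omega\cap\bar B(0,\rho)$ its compact metrizable weak topology, and put $K_\rho(x)=K(x)\cap\bar B(0,\rho)$. The set $F=\{x\in E:x\in K(x)\}$ is closed. Since $K(x)\cap B(0,\rho)$ is dense in $K_\rho(x)$, the map $K_\rho$ is lower semicontinuous from $E$ to the norm topology. By Michael's theorem [15], it has a weak-to-norm continuous selection through each point of its graph.

Suppose that $QVI(A,K_\rho)$ has no solution, and let $x\in F$. By the minimax theorem, there is $y\in K_\rho(x)$ with $\langle a,y-x\rangle<0$ for all $a\in A(x)$. Let $\Gamma$ be the weakly compact set of all weak limits $(a,c)$ of sequences $(a_n,\langle a_n,z_n-x\rangle)$, where $z_n\rightharpoonup x$ in $E$ and $a_n\in A(z_n)$. By (B), $c\ge0$ on $\Gamma$, and $c>0$ on the compact part of $\Gamma$ where $\langle a,y-x\rangle\ge0$. So there is $t\in\,]0,1[$ such that $c>t\langle a,y-x\rangle$ on $\Gamma$.

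Take a continuous selection $s_x$ with $s_x(x)=x+t(y-x)$. By the choice of $t$, there is an open neighbourhood $V_x$ of $x$ in $E$ such that
$$\langle a,z-s_x(z)\rangle>0\quad\text{for all }z\in V_x,\ a\in A(z).$$
Glue these selections, together with an arbitrary continuous selection used on $E\setminus F$, by a finite partition of unity. We obtain a continuous selection $s$ of $K_\rho$ with $\langle a,z-s(z)\rangle>0$ for all $z\in F$ and $a\in A(z)$. By the Schauder–Tychonoff theorem, $s$ has a fixed point. It lies in $F$, which is a contradiction.

Hence there are $x\in F$ and $a\in A(x)$ with $a$ nonnegative on $K_\rho(x)-x$. There is also $y_0\in K(x)\cap B(0,\rho)$ with $\langle a,y_0-x\rangle=0$: take $y_0=x$ if $\|x\|<\rho$, and use the hypothesis otherwise. For $y\in K(x)$ and small $t>0$, the point $y_0+t(y-y_0)$ lies in $K_\rho(x)$. This gives $\langle a,y-x\rangle\ge0$. $\square$

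*Proof of Theorem 4.* Let $A$ be the map constructed in Theorem 3, and let $x,y$ be as in (ii). For each $\nu$, either $A_\nu(x)=\{0\}$ or Lemma 1 (c) applies. In both cases $\langle a^\nu,y^\nu-x^\nu\rangle\le0$ for all $a^\nu\in A_\nu(x)$. Lemma 2 therefore gives a solution $x$ of $QVI(A,K)$. Testing with the points $(u,x^{-\nu})\in K(x)$ shows that $x^\nu\in S(A_\nu(\cdot,x^{-\nu}),K^\nu[x])$. We conclude by equivalence. $\square$

**Remark 3.** a) If $K$ is a product of maps with admissible values, the point $x$ solves $QVI(\prod_\nu T_\nu,K)$. Problems of this type were treated in [1] by means of an additional property, called net-lower-sign continuity.

b) The same proof applies for $N=1$ with Theorem 2 (b) in place of Theorem 3. The uniform coercivity condition of [5] implies (i) and (ii) of Theorem 4. Thus [5, Theorems 1 and 3] are instances of the existence theory for Brezis maps, and dual lower semicontinuity plays no role in them.

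## 4. Application to GNEP

Consider $N$ players with strategy spaces $X_\nu$ and costs $\theta_\nu:X\to\mathbb R$. Let $\Omega\subseteq X$ be nonempty, closed and convex, and let $K:\Omega\rightrightarrows\Omega$. We call $x\in K(x)$ an *equilibrium* if
$$\theta_\nu(x)\le\theta_\nu(u,x^{-\nu})\quad\text{for all }\nu\text{ and all }u\in K^\nu[x].$$
For $K(x)=\prod_\nu K_\nu(x^{-\nu})$ this is the GNEP of [5]. For $K\equiv\Omega$ it is Rosen's game with a shared constraint [18].

With convex costs, Rosen's game can be solved by adding up the players' costs. Quasiconvexity does not survive this addition. In finite dimension, one uses instead normalized normals to the sublevel sets, following Aussel and Dutta [3]; see also [8, 19]. Proposition 1 makes this method available in the weak topology.

Recall that a quasiconvex function $f$ is *semistrictly quasiconvex* if $f(u)<f(v)$ implies $f<f(v)$ on $]u,v[$. Put
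$$U_\nu(x)=\{u\in X_\nu:\theta_\nu(u,x^{-\nu})<\theta_\nu(x)\}.$$

**Theorem 5.** *The game has an equilibrium if the following properties hold:*

*(i) each $\theta_\nu(\cdot,x^{-\nu})$ is norm continuous and semistrictly quasiconvex;*

*(ii) for each $\nu$ and $u\in X_\nu$, the function $x\mapsto\theta_\nu(x)-\theta_\nu(u,x^{-\nu})$ is weakly sequentially lower semicontinuous;*

*(iii) $K$ is Mosco continuous (for instance, constant), and all its values meet a ball $B(0,\rho)$;*

*(iv) if $x\in K(x)$ and $\|x\|=\rho$, there is $y\in K(x)\cap B(0,\rho)$ such that $y^\nu-x^\nu$ lies in the closed cone generated by $U_\nu(x)-x^\nu$, for each $\nu$ with $U_\nu(x)\ne\emptyset$.*

*Proof.* By (i), $U_\nu$ is a field on $\Omega$, with $x^{-\nu}$ as parameter. By (ii), if $x_n\rightharpoonup x$, every point of $U_\nu(x)$ belongs to $U_\nu(x_n)$ for large $n$. So (4) holds. Propositions 1 and 2 and Remark 1 give a Brezis map $A=\prod_\nu A_\nu$ on $\Omega$.

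For $x,y$ as in (iv), we have $\langle a,y-x\rangle\le0$ for all $a\in A(x)$. By Lemma 2, there are $x\in K(x)$ and $a\in A(x)$ with $a$ nonnegative on $K(x)-x$. In particular,
$$\langle a^\nu,u-x^\nu\rangle\ge0\quad\text{for all }u\in K^\nu[x].$$
If $U_\nu(x)\neq\emptyset$, then $a^\nu$ is a nonzero normal and is strictly negative on $U_\nu(x)-x^\nu$. Hence $K^\nu[x]\cap U_\nu(x)=\emptyset$ for every $\nu$. $\square$

Condition (iv) is vacuous if $\Omega$ is bounded and $\rho$ is large. Its requirement on $y^\nu$ holds when $\theta_\nu(y^\nu,x^{-\nu})\le\theta_\nu(x)$. For differentiable costs that are convex in $x^\nu$, it reads $\langle\nabla_\nu\theta_\nu(x),x^\nu-y^\nu\rangle\ge0$, so Theorem 5 contains [5, Theorem 5]. For shared constraints in finite dimension, semistrictness can be omitted [8, 19]. We do not know whether this remains true in the present setting.

**Example 2.** Let $X_\nu=L^2(0,1)$, $N\ge2$, and
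$$K\equiv\Omega=\Big\{x:\ x^\nu\ge0\text{ for all }\nu,\ \ \textstyle\sum_\nu x^\nu\le1\ \text{ a.e.}\Big\}.$$
Consider the worst-case costs
$$\theta_\nu(x)=\max_{1\le j\le q}f_{\nu j}\big(\|x^\nu-\alpha_{\nu j}\|^2+\|G_{\nu j}x-\beta_{\nu j}\|^2\big),$$
where $\alpha_{\nu j},\beta_{\nu j}\in L^2(0,1)$, the operators $G_{\nu j}:X\to L^2(0,1)$ are compact and linear, and the functions $f_{\nu j}:\mathbb R\to\mathbb R$ are continuous and strictly increasing. Each $\theta_\nu$ is continuous, strictly quasiconvex in $x^\nu$, weakly sequentially lower semicontinuous, and weakly sequentially continuous in $x^{-\nu}$. By Theorem 5, an equilibrium exists.

Here the costs need not be convex, and $\Omega$ has empty interior and is not norm compact. Moreover, the players' own constraint maps are not Mosco continuous. For $N=2$, let $x_n^2$ be indicator functions converging weakly to the constant $1/2$. The constant strategy $1/2$ is feasible for the first player against the limit. It is not a norm limit of strategies feasible against $x_n^2$, since these vanish wherever $x_n^2=1$. Existence theorems that require Mosco continuity of the players' constraint maps therefore do not apply.
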